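# A cycle criterion for Geoffrion's proper efficiency in minimax and mixed-integer linear fractional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huong, Yao and Yen (J Glob Optim 78:545–562, 2020) gave sufficient conditions for an efficient solution of a linear fractional vector optimization problem on an unbounded polyhedron to be properly efficient in the sense of Geoffrion. We obtain a *necessary and sufficient* condition in a larger class: each criterion may be a maximum of finitely many linear fractional functions, and some variables may be integer. If integer variables are present, the linear coefficients and the objective value at the given point are assumed rational. The condition counts gains and losses along the cycles of digraphs built from feasible points and recession directions. These cycles also determine the order of the least loss needed for a given gain. For small gains, every rational order greater than one occurs, whereas none occurs with single-ratio criteria. For rational input, properness is decidable in polynomial time when the number of integer variables is fixed, and is coNP-complete in general. For continuous variables, we deduce that one regularity condition makes all efficient solutions proper. It is weaker than the conditions of Huong, Yao and Yen and holds for almost all admissible data, which answers one of their questions.

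**Keywords** Linear fractional vector optimization · Minimax criteria · Integer variables · Geoffrion's properly efficient solution · Direction of recession · Cycle condition

**Mathematics Subject Classification** 90C29 · 90C32 · 90C11 · 90C47

## 1 Introduction

In a *linear fractional vector optimization problem* (LFVOP), several ratios of affine functions are minimized simultaneously over a polyhedron. Two extensions of this model are standard. A criterion may be the worst of several ratios, as in generalized and robust fractional programming [5,7]. Some decisions may also be indivisible, which leads to integer variables.

Geoffrion [6] called an efficient solution *proper* if its gain-to-loss ratios are bounded. Every efficient solution is proper in a linear problem (Isermann [12]) and in an LFVOP with a bounded constraint set (Choo [4]). Chew and Choo [3] extended this to pseudolinear criteria under a boundedness condition, and showed that it can fail on unbounded sets.

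For unbounded polyhedra, Huong, Yao and Yen [9, Theorems 3.1 and 3.2] proved that an efficient solution is proper under two regularity conditions on the recession cone, with a third added for three or more criteria. Other sufficient conditions appear in [8,10]. Huong and Yen [11] gave necessary conditions for improperness, as well as conditions making all efficient solutions improper, and asked how to narrow the gap between them. These papers concern single ratios and continuous variables. In another direction, Jiao, Lee and Pham [14] recently studied the existence of properly efficient solutions for polynomial criteria that are nondegenerate at infinity.

We characterize proper efficiency for maxima of ratios over mixed-integer polyhedral sets, under a rationality condition that is needed only with integer variables. To each ratio we assign one feasible point or recession direction. The signs of certain linear forms at these vectors define a digraph with gain arcs and loss arcs. Theorem 3.1 says that *a point fails to be properly efficient exactly when, for some assignment, gain arcs outnumber loss arcs on every cycle, or loss arcs outnumber gain arcs on every cycle*.

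The larger class behaves differently from LFVOPs. With maxima of ratios, a small gain $\eta$ may cost a loss of order $\eta^{e}$ for any rational $e>1$, which is impossible for single ratios (Theorem 3.2 and Example 4.1). Integrality adds arcs to the digraph and can turn an improper solution into a proper one (Example 2.4). For ordinary LFVOPs, our criterion shows that the third condition of [9] is superfluous, and that the first two, imposed at one efficient point, make all efficient points proper.

Several known ideas enter the proofs: sign-conformal decompositions [17], Meyer's description of mixed-integer sets [16], and the classical link between potentials and cycles. Describing linear inequalities up to order of magnitude by cycles is the viewpoint of tropical convexity and mean payoff games [1,2]. Replacing a limit by one extreme parameter value goes back to asymptotic linear programming [13].

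Section 2 introduces the digraphs and proves the basic estimates. The main results are in Sect. 3. Section 4 treats sharpness and generic problems, and Sect. 5 lists open questions.

## 2 Preliminaries

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ and $0\le s\le n$. Suppose that
$$X=K\cap(\mathbb Z^s\times\mathbb R^{n-s})$$
is nonempty. The recession cone of $K$ is $0^+K=\{v:Cv\le0\}$. Let $I=\{1,\dots,m\}$ with $m\ge2$, and let a set $L$ of $N$ indices be partitioned into nonempty sets $L_1,\dots,L_m$. Put
$$f_i(x)=\max_{l\in L_i}\frac{a_l^Tx+\alpha_l}{b_l^Tx+\beta_l}\qquad(i\in I).$$
All denominators are assumed positive on $K$. Hence $b_l^Tv\ge0$ for $v\in0^+K$. We study the problem
$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in X.$$
The LFVOPs of [9] are the case $s=0$, $N=m$.

**Definition 2.1** (See [6]) A point $\bar x\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is *properly efficient* if, in addition, there is $M>0$ such that, whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some $j$ satisfies
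$$f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).$$
The corresponding solution sets are denoted by $E$ and $E^{Ge}$.

Fix $\bar x\in X$. The *rationality condition* is:
$$\text{either } s=0,\ \text{ or } C,\ a_l,\ b_l\ (l\in L)\text{ and } f(\bar x)\text{ have rational entries.}\tag{2.1}$$
It holds automatically when the data and $\bar x$ are rational.

A pair $(\eta,\delta)$ of positive numbers is *attainable for $i$* if some $x\in X$ satisfies
$$f_i(x)\le f_i(\bar x)-\eta,\qquad f_j(x)\le f_j(\bar x)+\delta\quad(j\ne i).\tag{2.2}$$
Let $M(\bar x)$ be the supremum of $\eta/\delta$ over all pairs attainable for some $i$, with $\sup\emptyset=0$.

**Lemma 2.2** *One has $\bar x\in E^{Ge}$ if and only if $M(\bar x)<\infty$.*

*Proof* If $M$ is as in Definition 2.1, then (2.2) gives $\eta\le M\delta$. Conversely, suppose that $M(\bar x)<\infty$ and $\eta:=f_i(\bar x)-f_i(x)>0$ for some $x\in X$. Put $\delta_0=\max_{j\neq i}(f_j(x)-f_j(\bar x))$. The pair $(\eta,\delta)$ is attainable for every positive $\delta\ge\delta_0$. Hence $\delta_0>0$ and $\eta\le M(\bar x)\delta_0$. □

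For $l\in L_j$, define linear forms on $\mathbb R^{n+1}$ by
$$q_l(x,t)=b_l^Tx+\beta_lt,\qquad g_l(x,t)=a_l^Tx+\alpha_lt-f_j(\bar x)\,q_l(x,t).$$
Note that $g_l(\bar x,1)\le0$. For a fixed $i\in I$, put
$$(u_l,w_l,\theta_l)=\begin{cases}(q_l,\,-g_l,\,1/\eta)&\text{if } l\in L_i,\\ (g_l,\,q_l,\,\delta)&\text{if } l\notin L_i.\end{cases}$$
Then (2.2) is equivalent to the linear system
$$u_l(x,1)\le\theta_l\,w_l(x,1)\qquad(l\in L).\tag{2.3}$$

From now on, a *point* of $\mathbb R^{n+1}$ means a vector $(x,1)$ with $x\in X$. A *direction* means a vector $(v,0)$ with $v\in0^+K\cap(\mathbb Z^s\times\mathbb R^{n-s})$.

**Definition 2.3** An *$i$-family* is a tuple $F=(z_l)_{l\in L}$ of points and directions such that

- $w_k(z_l)\ge0$ and $w_l(z_l)>0$ for all $k,l\in L$;
- all points in $F$ have the same first $s$ coordinates.

The digraph of $F$ has vertex set $L$ and an arc $l\to k$ whenever $u_k(z_l)>0$. This is a *gain arc* if $k\in L_i$ and a *loss arc* otherwise. If $s>0$, there is also a *neutral arc* $l\to k$ whenever $z_l$ is a point and $z_k$ is a direction. Loops and parallel arcs are allowed.

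For a simple directed cycle, let $n_+$ and $n_-$ be its numbers of gain arcs and loss arcs. The family is *positive* if $n_+>n_-$ on every cycle, and *negative* if $n_+<n_-$ on every cycle. A family without cycles is both.

Neutral arcs alone cannot form a cycle. Thus every cycle satisfies
$$n_++n_-\ge1,\qquad n_+\le|L_i|,\qquad n_-\le N-|L_i|.\tag{2.4}$$

**Example 2.4** Let $K=\mathbb R^2_+$, $\bar x=0$, and
$$f_1(x)=\max\Big\{-x_1,\ \frac{-1}{1+x_2}\Big\},\qquad f_2(x)=\frac{x_1}{1+x_2}.$$
Number the ratios $1,2,3$ as they appear, and take $i=1$. Then
$$(u_1,w_1)=(t,x_1),\quad (u_2,w_2)=(t+x_2,t),\quad (u_3,w_3)=(x_1,t+x_2).$$
Consider the family $z_1=(1,0,0)$, $z_2=(0,0,1)$, $z_3=(0,1,0)$.

If $s=0$, its cycles are a gain loop at $2$ and $1\to3\to2\to1$, with $(n_+,n_-)=(2,1)$. So the family is positive. Correspondingly, the origin is efficient but improper: $f_2\ge f_1^2$ on $K$, and $f(\eta,\eta^{-1}-1)=(-\eta,\eta^2)$ for $0<\eta\le1$.

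If $s=2$, the neutral arc $2\to1$ creates a cycle with $n_+=n_-=1$. The origin is now proper. Indeed, $f_2\ge0$, and $f_1(x)<0$ forces $x_1\ge1$, whence $f_2(x)\ge-f_1(x)$.

The next lemma combines a conformal decomposition with Meyer's argument [16].

**Lemma 2.5** *Assume (2.1) and fix $i$. There is a finite set $Z_i$ of points and directions, on which all $w_k$ are nonnegative, with the following property. For every $x\in X$ with $f_i(x)\le f_i(\bar x)$, one can write*
$$(x,1)=\sum_{z\in Z'}\mu_zz,\qquad Z'\subset Z_i,\quad\mu_z>0,$$
*where*

(a) *no $u_k$ takes both a positive and a negative value on $Z'$;*

(b) *the points of $Z'$ have the same first $s$ coordinates;*

(c) *if $s>0$, then $\mu_z\le1$ for points and $\mu_z\ge1$ for directions.*

*Proof* For $T\subset L$, let $K_T$ consist of those $x\in K$ for which $w_k(x,1)\ge0$ for all $k$, $u_k(x,1)\ge0$ for $k\in T$, and $u_k(x,1)\le0$ for $k\notin T$. Every $x$ in the statement lies in some $K_T$.

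Write each nonempty $K_T$ as $\operatorname{conv}V+\operatorname{cone}W$, with $V,W$ finite and $\operatorname{cone}W=0^+K_T$. The sign conditions defining $K_T$ also hold at $(v,0)$ for $v\in W$. If $s=0$, take for $Z_i$ the union over $T$ of the sets $V\times\{1\}$ and $W\times\{0\}$.

Let $s>0$. By (2.1), the cone $0^+K_T$ is rational, so we may take $W\subset\mathbb Z^n$. Choose an integer $\rho$ with
$$\operatorname{conv}V+\sum_{v\in W}[0,1]v\subset[-\rho,\rho]^n.$$
Separating the integer parts of the coefficients of $W$, we write any $x\in X\cap K_T$ as
$$x=x'+\sum_{v\in W}n_vv,\qquad n_v\in\mathbb Z_+,\quad x'\in X\cap K_T\cap[-\rho,\rho]^n.$$
The last set is a finite union of polytopes, one for each value of the first $s$ coordinates. Put their vertices into $Z_i$ as points, and the elements of $W$ as directions. Expressing $x'$ as a convex combination of the vertices of its polytope gives (a)–(c). □

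We may enlarge $Z_i$ by the members of finitely many $i$-families. Once the sets $Z_i$ are chosen, take $U\ge1$ such that, for every $i$, one has $|Z_i|\le U$ and all nonzero values $|u_k(z)|$, $w_k(z)$ with $z\in Z_i$ lie in $[1/U,U]$. Put
$$H=2N^2U^3.\tag{2.5}$$
We say that a family *supports* a pair $(\eta,\delta)$ of positive numbers if $\eta^{n_+}\le\delta^{n_-}$ on each of its cycles.

**Lemma 2.6** *Assume (2.1), and let $\eta,\delta>0$.*

(i) *If $(\eta,\delta)$ is attainable for $i$, then some $i$-family with members in $Z_i$ supports $(\eta/H,H\delta)$.*

(ii) *If some $i$-family with members in $Z_i$ supports $(H\eta,\delta/H)$, then $(\eta,\delta)$ is attainable for $i$.*

*Proof* (i) Let $x\in X$ solve (2.3), and decompose $(x,1)$ by Lemma 2.5. All $w_l(x,1)$ are positive. For each $l$, among the $z\in Z'$ with $w_l(z)>0$, choose one with the largest coefficient. Call it $z_l$, and call its coefficient $\lambda_l$. By (b), these vectors form an $i$-family. The choice of $\lambda_k$ gives $w_k(x,1)\le U^2\lambda_k$.

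If $u_k(z_l)>0$, then $u_k\ge0$ on $Z'$ by (a). Hence
$$\lambda_l/U\le\lambda_lu_k(z_l)\le u_k(x,1)\le\theta_kw_k(x,1)\le U^2\theta_k\lambda_k.$$
Thus $\lambda_l\le H\theta_k\lambda_k$ on every gain or loss arc $l\to k$. On every neutral arc, $\lambda_l\le\lambda_k$ by (c). Multiplying around a cycle yields $1\le(H/\eta)^{n_+}(H\delta)^{n_-}$, as required.

(ii) Give each gain or loss arc $l\to k$ the multiplier $\theta_k/H$, and each neutral arc the multiplier $1$. By assumption, the product around every cycle is at least $1$. Let $\lambda_l$ be the infimum of the products along walks starting at $l$, the empty walk included. Deleting a cycle from a walk does not increase its product, so $\lambda_l>0$. Moreover,
$$\lambda_l\le\theta_k\lambda_k/H\ \text{ on gain and loss arcs},\qquad\lambda_l\le\lambda_k\ \text{ on neutral arcs}.\tag{2.6}$$

Multiply all $\lambda_l$ by a common positive factor. If the family contains a point, arrange that the $\lambda_l$ of its points sum to $1$. Otherwise, arrange that all $\lambda_l\ge1$. When $s>0$, every direction then has $\lambda_l\ge1/N$, by (2.6).

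Put $\mu_l=\lceil\lambda_l\rceil$ if $s>0$ and $z_l$ is a direction, and $\mu_l=\lambda_l$ otherwise. Then $\lambda_l\le\mu_l\le(N+1)\lambda_l$. For $z=\sum_l\mu_lz_l$ and every $k$, we obtain
$$u_k(z)\le\sum_{l:\,u_k(z_l)>0}\mu_lu_k(z_l)\le\frac{N(N+1)U}{H}\,\theta_k\lambda_k<\frac{\theta_k\lambda_k}{U}\le\theta_kw_k(z).$$

If the family contains a point, then $z$ is a convex combination of points with common first $s$ coordinates, plus a direction. So $z=(x,1)$ with $x\in X$, and (2.3) holds. Otherwise $z=(v,0)$ is a direction. Since the inequalities above are strict, $\bar x+\tau v\in X$ solves (2.3) for every large integer $\tau$. □

## 3 Necessary and sufficient conditions for Geoffrion's proper efficiency

We begin with the characterization. It does not assume that $\bar x$ is efficient.

**Theorem 3.1** *Let $\bar x\in X$ satisfy (2.1). Let $H$ be given by (2.5), and put $\Lambda_0=2H^4$. The following are equivalent.*

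(a) *$\bar x\in E^{Ge}$.*

(b) *For every $i\in I$, no $i$-family is positive or negative.*

(c) *$M(\bar x)\le H^2$.*

(d) *For every $i\in I$, neither $(\Lambda_0^{-N}/H,\ H\Lambda_0^{-N-1})$ nor $(\Lambda_0^{N}/H,\ H\Lambda_0^{N-1})$ is attainable.*

*Proof* We first establish two facts.

*Step 1. If $M(\bar x)>H^2$, then for some $i$ there is a positive or negative $i$-family with members in $Z_i$.*

Take an attainable pair with $\eta/\delta>H^2$, and choose $\sigma\ne1$ with $H\delta<\sigma<\eta/H$. On every cycle of the family given by Lemma 2.6(i),
$$\sigma^{n_+}\le(\eta/H)^{n_+}\le(H\delta)^{n_-}\le\sigma^{n_-}.$$
By (2.4), at least one of the outer inequalities is strict. Hence $\sigma^{n_+-n_-}<1$ on every cycle. The family is positive if $\sigma<1$ and negative if $\sigma>1$.

*Step 2. Suppose that an $i$-family with members in $Z_i$ is positive or negative, and let $\Lambda\ge1$. Put $\sigma=\Lambda^{-N}$ in the positive case and $\sigma=\Lambda^{N}$ in the negative case. Then $(\sigma/H,H\sigma/\Lambda)$ is attainable for $i$.*

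In both cases, every cycle satisfies
$$\sigma^{n_+-n_-}\le\Lambda^{-N}\le\Lambda^{-n_-}.$$
So the family supports $(\sigma,\sigma/\Lambda)$, and Lemma 2.6(ii) applies. The attainable pair has ratio $\Lambda/H^2$.

Now (b) implies (c) by Step 1, and (c) implies (a) by Lemma 2.2.

Suppose that (b) fails. Enlarge $Z_i$ to contain a positive or negative family, and apply Step 2 with the resulting constant in place of $H$. Letting $\Lambda\to\infty$ gives $M(\bar x)=\infty$. Thus (a) implies (b).

Both pairs in (d) have ratio $2H^2$, so (c) implies (d). Finally, if (c) fails, Steps 1 and 2 with $\Lambda=\Lambda_0$ show that (d) fails. □

The cycles also measure the trade-offs. The least loss needed for a gain $\eta>0$ in criterion $i$ is
$$\Delta_i(\eta)=\inf\{\delta>0:(\eta,\delta)\text{ is attainable for }i\},$$
with $\inf\emptyset=+\infty$. Define
$$\psi_i(\eta)=\min_{i\text{-families }F}\ \ \max_{\text{cycles of }F}\ \eta^{\,n_+/n_-}.$$
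Here $\max\emptyset=0$ and $\min\emptyset=+\infty$. A term with $n_-=0$ is read as $0$ if $\eta\le1$ and as $+\infty$ if $\eta>1$. The minimum exists because only finitely many digraphs can occur.

**Theorem 3.2** *Under (2.1), there is $c\ge1$ such that*
$$c^{-1}\psi_i(\eta/c)\le\Delta_i(\eta)\le c\,\psi_i(c\eta)\qquad(\eta>0,\ i\in I).$$
*Consequently, in each of the limits $\eta\to0$ and $\eta\to\infty$, the function $\Delta_i$ is eventually $0$, eventually $+\infty$, or of exact order $\eta^{\kappa/\nu}$, with integers $0\le\kappa\le|L_i|$ and $1\le\nu\le N-|L_i|$.*

*Proof* Enlarge each $Z_i$ to contain one $i$-family for every digraph that occurs, and let $c$ be the resulting constant (2.5). A family supports $(\eta,\delta)$ exactly when $\delta\ge\eta^{n_+/n_-}$ on all its cycles. The two inequalities are therefore the two parts of Lemma 2.6.

On each of $(0,1]$ and $(1,\infty)$, the functions occurring in the definition of $\psi_i$ are totally ordered. So $\psi_i$ coincides there with one of them, and (2.4) gives the bounds on $\kappa$ and $\nu$. □

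Next we show that the criterion can be verified. We use three standard facts.

- A nonempty polyhedron given by rational inequalities has generating points and directions of polynomially bounded binary size [18, Theorem 10.2].
- Mixed-integer linear feasibility is in NP [18].
- It is decidable in polynomial time when the number of integer variables is fixed [15].

**Theorem 3.3** *Suppose that the data of (VP) and $\bar x\in X$ are rational. One can construct in polynomial time $2m$ systems of linear inequalities such that $\bar x\in E^{Ge}$ if and only if none of them has a solution in $\mathbb Z^s\times\mathbb R^{n-s}$. Hence properness is decidable in polynomial time for fixed $s$. For unrestricted $s$ it is coNP-complete, even when $N=m=2$ and $\bar x$ is known to be efficient.*

*Proof* Let $\varphi$ be the input size. In Lemma 2.5, each $K_T$ has a description of size polynomial in $\varphi$. The vectors of $V$ and $W$ can therefore be chosen of polynomial size, with $W$ integral.

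The number of rational vectors of that size is at most $2^{\operatorname{poly}(\varphi)}$. So $\rho$ can also be chosen of polynomial size. The polytopes used for $s>0$ then have descriptions, and hence vertices, of polynomial size.

It follows that $U=2^{\pi(\varphi)}$ is admissible in (2.5) for a universal polynomial $\pi$. The sets $Z_i$ need not be computed. The two pairs in Theorem 3.1(d) have polynomial size, and the required systems are $Cx\le d$ together with (2.3) for these pairs. This proves the upper bounds.

For hardness, take a subset-sum instance with positive integers $c_1,\dots,c_k$ and target $c_0$. Consider integer variables satisfying
$$0\le x_0,\dots,x_k\le1,\qquad x_{k+1}\ge0,\qquad\sum_{j=1}^kc_jx_j=c_0x_0.$$
Let $f_1=-x_0$ and $f_2=x_0/(1+x_{k+1})$. The origin is efficient. It is improper exactly when some feasible vector has $x_0=1$, that is, when the instance is solvable. □

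We now derive a sufficient condition that does not involve $\bar x$.

**Corollary 3.4** *Suppose that, for all $i\in I$, $l\in L_i$ and $v\in0^+K$,*
$$b_l^Tv=0\ \text{ and }\ a_l^Tv\le0\quad\Longrightarrow\quad b_k^Tv=0\ \text{ for all }k\notin L_i.\tag{3.1}$$
*Then every $\bar x\in E$ satisfying (2.1) is properly efficient. In particular, $E=E^{Ge}$ if $s=0$.*

*Proof* Let $F$ be an $i$-family. We first show that there is a gain arc $k\to l$ for all $k\notin L_i$ and $l\in L_i$, that is, $q_l(z_k)>0$. This is clear if $z_k$ is a point. If $z_k=(v,0)$ and $b_l^Tv=0$, then $-a_l^Tv=w_l(z_k)\ge0$. By (3.1), $w_k(z_k)=b_k^Tv=0$, which is impossible.

Suppose that no loss arc starts in $L_i$. Then each $z_l$ with $l\in L_i$ satisfies $g_k(z_l)\le0$ for all $k$, and $g_l(z_l)<0$. Take the average of the points among these vectors, or $(\bar x,1)$ if there are none, and add all the directions among them. The result is a point $(x,1)$ with $f(x)\le f(\bar x)$ and $f_i(x)<f_i(\bar x)$. This contradicts efficiency.

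So there is a loss arc $l\to k$ with $l\in L_i$. With the gain arc $k\to l$, it forms a cycle on which $n_+=n_-=1$. Hence condition (b) of Theorem 3.1 holds. □

**Remark 3.5** Let $s=0$ and $N=m$. The first two conditions of [9] at $\bar x\in E$ exclude, respectively, any $v\in0^+K\setminus\{0\}$ and $i\ne j$ with

1. $\langle\nabla f_i(\bar x),v\rangle=\langle\nabla f_j(\bar x),v\rangle=0$;
2. $b_i^Tv=0$, $\langle\nabla f_i(\bar x),v\rangle\le0$ and $\langle\nabla f_j(\bar x),v\rangle>0$.

They imply (3.1). Indeed, suppose that $v\in0^+K\setminus\{0\}$, $b_i^Tv=0$ and $a_i^Tv\le0$. Then $\langle\nabla f_i(\bar x),v\rangle\le0$, and the second condition gives $\langle\nabla f_j(\bar x),v\rangle\le0$ for all $j$. These numbers have the signs of $f_j(\bar x+v)-f_j(\bar x)$, so they all vanish by efficiency. This violates the first condition.

Thus Corollary 3.4 contains both main theorems of [9], without their third condition and with the stronger conclusion $E=E^{Ge}$. Condition (3.1) also holds when $K$ is bounded, when all denominators coincide, and under the hypothesis of [11, Corollary 1].

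## 4 Further analysis

### 4.1 All rational orders greater than one occur

In the following problems, properness is decided by comparing two arbitrarily large integers.

**Example 4.1** Let $\kappa,\nu\ge1$ be integers, $n=\kappa+\nu$ and $s=0$. Take
$$K=\{(x_0,\dots,x_{n-1})\in\mathbb R^n_+:x_0\le1\},$$
write $x_n:=x_0$, and put
$$f_1(x)=\max_{\nu\le k\le n-1}\frac{-x_{k+1}}{1+x_k},\qquad f_2(x)=\max_{1\le k\le\nu}\frac{x_{k-1}}{1+x_k}.$$
Here $|L_1|=\kappa$ and $|L_2|=\nu$. We claim that *the origin is efficient, and it is proper if and only if $\kappa\le\nu$. If $\kappa>\nu$, then $\Delta_1(\eta)$ has exact order $\eta^{\kappa/\nu}$ as $\eta\to0$.*

We have $f(0)=0$ and $f_2\ge0$. Suppose that $\eta=-f_1(x)>0$, and put $\delta=f_2(x)$. The ratios in $f_1$ give
$$\eta\le x_0\le1,\qquad\eta^\kappa(1+x_\nu)\le x_0.$$
If $\delta\le1$, the ratios in $f_2$ give $x_0\le(\nu-1)\delta+\delta^\nu(1+x_\nu)$. Dividing by $x_0$, we get
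$$1\le(\nu-1)\frac{\delta}{\eta}+\frac{\delta^\nu}{\eta^\kappa}.$$
Whether or not $\delta\le 1$, it follows that $\delta\ge\eta^{\max\{1,\kappa/\nu\}}/\nu$. This proves efficiency, properness for $\kappa\le\nu$, and the lower bound on $\Delta_1$.

For the upper bound, let $\tau\ge1$. Take $x_k=\tau^{\kappa k}$ for $0\le k\le\nu$ and $x_k=\tau^{\nu(n-k)}$ for $\nu\le k\le n$. Then $f_1(x)\le-\tau^{-\nu}/2$ and $f_2(x)\le\tau^{-\kappa}$, which completes the proof of the claim.

By Theorem 3.2, an exponent greater than one is impossible when $|L_1|=1$. So for $\kappa>\nu$, the set $f(K)+\mathbb R^2_+$ is not the upper image of any LFVOP, in any number of variables. Maxima of ratios therefore cannot, in general, be removed by introducing auxiliary variables.

### 4.2 The rationality condition is essential

**Example 4.2** Let $n=4$, $s=3$, and
$$K=\{x:\ 0\le x_1\le1,\ x_2\ge1,\ 0\le x_4\le1-x_1\},$$
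$$f_1=\frac{x_3+x_4}{x_2},\qquad f_2=-f_1,\qquad f_3=-\frac{x_1}{x_2}.$$
The data are rational, and (3.1) holds. Take $\bar x=(0,1,0,\xi)$ with $\xi\in(0,1)$ irrational.

If $x\in X$ and $f(x)\le f(\bar x)$, then $f_1(x)=\xi$. This forces $x_1=0$ and $f(x)=f(\bar x)$, so $\bar x\in E$. The proof of Corollary 3.4 establishes condition (b) of Theorem 3.1 without using (2.1), so (b) holds here.

However, Dirichlet's theorem gives fractions $p/q$ with $q\to\infty$ and $|\xi-p/q|<q^{-2}$. The vectors $(1,q,p,0)$ gain $1/q$ in the third criterion and lose less than $q^{-2}$ in the others. Hence $\bar x\notin E^{Ge}$.

**Example 4.3** Let $X=\{x\in\mathbb Z^3:0\le x_1\le1,\ x_2\ge x_1\}$, let $\xi$ be irrational, and put
$$f(x)=\Big(\xi x_2-x_3,\ \ x_3-\xi x_2,\ \ \frac{-x_1}{1+x_2}\Big).$$
At the origin, a gain in either of the first two criteria is matched by an equal loss. A gain in the third equals $1/(1+x_2)$ with $x_2\ge1$, and it costs $|\xi x_2-x_3|>0$. So the origin is efficient, and it is proper exactly when
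$$\inf_{q\in\mathbb N}\ q\operatorname{dist}(q\xi,\mathbb Z)>0,$$
that is, when $\xi$ is badly approximable. Without (2.1), properness thus depends on Diophantine properties of the data.

### 4.3 Generic problems

Question (Q3) of [9] asks whether $E=E^{Ge}$ for almost all LFVOPs. Part (i) below gives a positive answer. Part (ii) covers prescribed denominators, for instance problems in which some criteria are affine. We call data *admissible* if $K\neq\emptyset$ and all denominators are positive on $K$.

**Theorem 4.4** *Let $s=0$.*

(i) *Fix the dimensions and the partition of $L$. Outside a Lebesgue null set of data, every admissible problem satisfies (3.1), and hence $E=E^{Ge}$.*

(ii) *Let $N=m$, and fix $K$ and admissible denominators. For almost every matrix $A$ with rows $a_i^T$, and for all $\alpha_1,\dots,\alpha_m$, either $E^{Ge}=E$ or $E^{Ge}=\emptyset$.*

*Proof* (i) Outside a null set, any $n$ or fewer vectors among the rows of $C$ and the $b_l$ are linearly independent. Suppose that $v\in0^+K\setminus\{0\}$ and $b_l^Tv=0$.

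The vector $b_l$ and the rows of $C$ that vanish at $v$ all lie in $v^\perp$. They therefore number fewer than $n$ and are independent. Choose $v'$ orthogonal to these rows with $b_l^Tv'=-1$. For small $\varepsilon>0$, the vector $v+\varepsilon v'$ belongs to $0^+K$ and has negative scalar product with $b_l$. This contradicts admissibility, so (3.1) holds.

(ii) For $T\subset I$, let $A_T$ be the submatrix with rows in $T$. For almost every $A$, the restriction of each $A_T$ to the span of each face of $0^+K$ is injective or surjective. Fix such an $A$, and suppose that $\bar x\in E\setminus E^{Ge}$.

There are $i\in I$ and $x^k\in K$ such that
$$\eta_k=f_i(\bar x)-f_i(x^k)>0,\qquad\delta_k=\max_{j\ne i}\big(f_j(x^k)-f_j(\bar x)\big)>0,\qquad\eta_k/\delta_k\to\infty.$$
We pass to subsequences as needed. If $\eta_k\to\infty$, then relative to any other feasible vector the gain is $\eta_k+O(1)$, while the losses are at most $\delta_k+O(1)$. In that case $E^{Ge}=\emptyset$.

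We may therefore assume that $\eta_k$ is bounded. Then $\delta_k\to0$, and $f(x^k)$ is bounded above. The vector $\bar x$ is efficient for the affine criteria $g_j(\cdot,1)$ on $K$, and hence proper for them by Corollary 3.4. So for some $M'>0$ and a fixed $j\ne i$,
$$\eta_k\,q_i(x^k,1)\le M'g_j(x^k,1)\le M'\delta_k\,q_j(x^k,1).$$
Thus $q_j(x^k,1)/q_i(x^k,1)\to\infty$. It follows that $\|x^k\|\to\infty$, and we may assume that $x^k/\|x^k\|\to v\in0^+K\setminus\{0\}$. Necessarily $b_i^Tv=0$.

Put $S=\{j:b_j^Tv=0\}$, which contains $i$. Since $f(x^k)$ is bounded above, $a_j^Tv\le0$ for $j\in S$. Let $\Phi$ be the face of $0^+K$ containing $v$ in its relative interior. All $b_j$ are nonnegative on $\Phi$, so $S$ is the same throughout this relative interior.

If $T=\{j\in S:a_j^Tv=0\}$ is nonempty, then $A_T$ is not injective on $\operatorname{span}\Phi$, and so it is surjective. After moving $v$ slightly within the relative interior of $\Phi$, we may thus assume that $a_j^Tv<0$ for all $j\in S$.

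We finish as in [11, Theorem 2]. Along any ray $x+\tau v$ with $x\in K$, the criteria in $S$ tend to $-\infty$ and the others converge. Hence $E^{Ge}=\emptyset$. □

The second alternative in (ii) cannot be omitted. For $K=\mathbb R_+$, $f_1=a_1x$ and $f_2=a_2x/(1+x)$, one has $E=K$ and $E^{Ge}=\emptyset$ on the open set $a_1<0<a_2$.

## 5 Concluding remarks and open questions

Under the rationality condition (2.1), proper efficiency for maxima of linear fractional functions over mixed-integer polyhedral sets is characterized by a cycle condition. This condition also gives the orders of the trade-offs and, for rational input, a test by $2m$ linear systems. The characterization concerns one feasible vector at a time. For the set equality $E=E^{Ge}$, we have obtained only sufficient and generic conditions.

The following questions remain.

(Q1) *Does the alternative in Theorem 4.4(ii) persist for maxima of ratios?*

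(Q2) *For rational data with integer variables, can properness be characterized when $f(\bar x)$ is irrational, by combining cycles with Diophantine exponents?*

(Q3) *Is there a finite cycle criterion when each $f_i$ is the supremum of linear fractional functions over an ellipsoid of coefficients?*
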